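# VARIANCE ESTIMATION IN UNREPLICATED MULTI-WAY LAYOUTS WITH MULTIPLICATIVE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one observation per cell, the error variance of a multi-way layout can be estimated only by exploiting structure in the means. This paper treats layouts with a fixed number $d\ge3$ of factors and independent homoscedastic Gaussian errors. The table of means is a sum of terms of low multilinear rank, as in the Tucker and PARAFAC models, and the factor scores are unknown. For all layout sizes and all lists of ranks for which a specified enlargement of the model has at most half as many linear parameters as cells, we determine the minimax error of variance estimation up to logarithmic factors. Each term contributes the geometric mean of its numbers of linear and nonlinear parameters, minimized over enlargements of the term. One statistic, which needs no ranks or bases, is an upper confidence limit for the variance whatever the means and adapts to these rates. For a Tucker model with $n$ levels and rank $r\le\min(n/2,n^{1-\gamma})$ in each factor, where $\gamma>0$ is fixed, the minimax relative error has exact order $n^{-d/2}+n^{-d}(nr^{d+1})^{1/2}$. The estimators require nonconvex least squares fits.

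*Key words and phrases:* Unreplicated layout, error variance, Tucker model, PARAFAC, block terms, minimax rate, unknown penalty basis, cumulant expansion.

## 1. Introduction

Many multi-way layouts contain a single observation for each combination of factor levels. Tests, estimated risks and adaptive fits for such data require the error variance $\sigma^2$, yet the full model leaves no residual. The ASP fits of Beran (2005) estimate $\sigma^2$ by averaging squared coefficients of the data over a set $L$ of vectors in a product basis. The analyst must conjecture both a basis and a set $L$ on which the mean is negligible. Beran pointed out the subjectivity of this step and posed, as an open problem, the construction of an effective theory of variance estimation without replication.

This paper develops such a theory for three or more factors when the basis is unknown. The approach is: (a) represent the mean as a sum of multiplicative terms with unknown factor scores; (b) enlarge each term to a family of linear models; (c) form a residual mean square that charges degrees of freedom only for the linear parameters; (d) let the data choose the representation; (e) prove that no estimator does essentially better, by constructing structured means that are indistinguishable from additional noise.

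Multiplicative interactions in unreplicated two-way layouts go back to Tukey (1949), Mandel (1971) and Johnson and Graybill (1972). Shabalin and Nobel (2013) and Azadkia (2018) studied variance estimators based on the singular values of a two-way table. Tucker (1966) and De Lathauwer (2008) introduced the multi-way models used here. Boik and Marasinghe (1989) treated multiplicative interaction in multi-way classifications, and Radojičić *et al.* (2022) estimated noise variance from a sample of independent tables. Minimax rates for variance estimation are known when the mean is smooth (Wang *et al.* (2008)) or sparse in a known basis (Comminges *et al.* (2021)). We know of no such rates for multi-way tables of growing rank.

The rates are not given by counting parameters. In an $n\times n\times n$ layout, a Tucker model of rank $r\ge n^{1/2}$ has about $r^3$ parameters, which suggests a relative error of $r^3/n^3$. For $r\le n^{1-\gamma}$, the true order is $r^2/n^{5/2}$. When the ranks are unequal, the fit that attains our bound may deliberately ignore the rank restrictions on some factors.

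The lower bounds are the main difficulty. Matching moments of two priors is an established device (Lepski *et al.* (1999), Wang *et al.* (2008)). Thépaut and Verzelen (2021) applied it to functionals of a matrix, with known variance, by exchanging one rank-one term at a time. That reduction is unavailable here, because all entries of a Tucker core share the same factor scores. We instead expand the derivative of a power function by Gaussian integration by parts, choosing the order of integration so that the remainder is small. Cumulant expansions of this general kind appear in Barbour (1986) and Nourdin and Peccati (2010). Evaluating Gaussian tensor moments through cycles in edge-colored graphs is standard in random tensor theory (Gurau (2011)).

The results have three limits. Outside the case of Theorem 3.3, the upper and lower bounds differ by a power of a logarithm. Models whose enlargement has more than half as many linear parameters as cells are not covered. No efficient algorithm or numerical calibration of constants is claimed.

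Section 2 defines the models and candidate estimators. Section 3 states the theorems and proves the upper bounds. Section 4 proves the lower bounds. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

## 2. Model, representations, and candidate estimators

### 2.1 *Model*

There are $d\ge3$ factors. Factor $k$ has $p_k\ge2$ levels, and $p=p_1\cdots p_d$. We observe the table

$$y=m+\sigma z, \tag{2.1}$$

where $m$ and $\sigma>0$ are unknown and the entries of $z$ are independent $N(0,1)$. Tables are regarded as vectors in $R^p$, with Euclidean norm $|\cdot|$. To leave all lower-order ANOVA effects unrestricted, one may take $y$ to be the table of orthonormal highest-order interaction contrasts.

Let $r=(r_1,\dots,r_d)$ be a vector of integers with $1\le r_k\le p_k$. A table has *multilinear rank at most $r$* if its entries can be written as

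$$\sum_{j_1=1}^{r_1}\cdots\sum_{j_d=1}^{r_d}G(j_1,\dots,j_d)\prod_{k=1}^dU_k(i_k,j_k). \tag{2.2}$$

Here $G$ is the *core* and $U_k$ is a $p_k\times r_k$ matrix of *scores*. Call $r$ *feasible* if $r_k\le\prod_{j\ne k}r_j$ for every $k$. Any other vector becomes feasible, with no change in the class (2.2), when its largest coordinate is replaced by the product of the rest.

For a list $R=(r^1,\dots,r^J)$ of feasible vectors, let $\mathcal M(R)$ consist of all sums of $J$ tables whose multilinear ranks are at most $r^1,\dots,r^J$ respectively. Each term has its own scores, and their magnitudes and collinearity are unrestricted. The empty list gives $\{0\}$.

### 2.2 *Linear and nonlinear parameters*

Given a feasible $r$, number the factors so that $h_k=p_kr_k$ is nonincreasing, breaking ties by the original order. Put

$$g_k=p_1\cdots p_{k-1}\,r_k\cdots r_d$$

and define

$$e(r)^2=\min\{h_1\max(g_1,h_2),\ h_2g_2,\ \dots,\ h_dg_d\}. \tag{2.3}$$

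Let $k$ be the first position at which the minimum is attained. We embed the class (2.2) in a union of linear spaces $V(\theta)$ as follows.

- If $k\ge2$, or if $k=1$ and $g_1\ge h_1$, take $\theta=(U_k,\dots,U_d)$ and
$$V(\theta)=R^{p_1}\otimes\cdots\otimes R^{p_{k-1}}\otimes\operatorname{range}U_k\otimes\cdots\otimes\operatorname{range}U_d.$$
Set $f(r)=g_k$ and $b(r)=h_k$.
- If $k=1$ and $g_1<h_1$, take $\theta=(G,U_2,\dots,U_d)$, and let $V(\theta)$ consist of the tables (2.2) with $U_1$ arbitrary. Set $f(r)=h_1$ and $b(r)=\max(g_1,h_2)$.

In both cases $\theta$ has at most $d\,b(r)$ coordinates, and $V(\theta)$ is spanned by $f(r)$ vectors whose entries are polynomials in $\theta$ of degree at most $d$. Feasibility gives $h_1\le g_2\le\cdots\le g_d$. Hence

$$e(r)^2=f(r)b(r),\qquad 1\le b(r)\le e(r)\le f(r)\le p\,r_d/p_d. \tag{2.4}$$

For a list $R$, define $e(R)$, $f(R)$ and $b(R)$ by summing over its terms. Call $R$ *proper* if $f(R)\le p/2$. The rate in our theorems is

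$$\rho(R)=p^{-1/2}+e(R)/p. \tag{2.5}$$

### 2.3 *Candidate estimators*

Let $V_R(\theta)$ be the sum of the spaces attached to the terms of $R$, where $\theta$ now collects all their parameters. Let $q(R)=\max_\theta\dim V_R(\theta)$, so that $q(R)\le f(R)$. For proper $R$, define

$$\hat\sigma^2(R)=\frac{\inf_\theta\operatorname{dist}^2(y,V_R(\theta))}{p-q(R)}. \tag{2.6}$$

*Example 1.* (Tucker models.) By (2.4), a single term with every $r_k\le p_k/2$ is proper. In the $n\times n\times n$ layout with $r_1\ge r_2\ge r_3$,

$$e(r)=\min\left\{\max\left(r_1\sqrt{nr_2r_3},\,n\sqrt{r_1r_2}\right),\ nr_2\sqrt{r_3},\ n^{3/2}r_3\right\}.$$

The three expressions correspond to leaving no factor, one factor, or two factors unrestricted.

*Example 2.* (PARAFAC models.) Let $R$ consist of $J$ copies of $(1,\dots,1)$, and let $p_1\ge p_2\ge\cdots\ge p_d$. The list is proper when $Jp_1\le p/2$, and $\rho(R)=p^{-1/2}+J\sqrt{p_1p_2}/p$.

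*Example 3.* (Unknown annihilators.) Let every $p_k=n$. Suppose that $(A_1\otimes\cdots\otimes A_d)m=0$ for unknown matrices $A_k$ with null spaces of dimension $s$, where $1\le s\le n/(2d)$. This class is $\mathcal M(R)$ for the $d$ distinct permutations of $(n,\dots,n,s)$. The list is proper, and $\rho(R)=(1+ds)p^{-1/2}$.

## 3. Adaptive estimators and minimax rates

### 3.1 *Main results*

For a sufficiently large constant $C_0=C_0(d)$, put

$$\varepsilon(R)=C_0\,\rho(R)\log^2p,\qquad \Delta(m,R)=p^{-1}\operatorname{dist}^2(m,\mathcal M(R)).$$

Let $\mathcal R$ be the finite set of proper lists with $\varepsilon(R)\le1/2$. The adaptive estimator is

$$\bar\sigma^2=\min_{R\in\mathcal R}\frac{\hat\sigma^2(R)}{1-\varepsilon(R)}, \tag{3.1}$$

an empty minimum being $+\infty$.

THEOREM 3.1. *Assume* (2.1), *with $m$ and $\sigma$ arbitrary. Each of the following statements holds with probability at least $1-C/p$.*

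a) *Simultaneously for all proper $R$, $\ \hat\sigma^2(R)\ge\sigma^2\{1-\varepsilon(R)\}$.*

b) *For a given proper $R$, $\ \hat\sigma^2(R)\le\sigma^2\{1+\varepsilon(R)\}+4\Delta(m,R)$.*

c) *The adaptive estimator satisfies*

$$\sigma^2\le\bar\sigma^2\le\sigma^2+\min_{R\in\mathcal R}\{4\sigma^2\varepsilon(R)+8\Delta(m,R)\}. \tag{3.2}$$

The left inequality in (3.2) assumes nothing about the means. The right inequality requires only that some model approximate them. The next theorem shows that $\rho(R)$ cannot be improved by more than logarithmic factors, even when $R$ is known and the model is exact.

THEOREM 3.2. *Assume* (2.1). *For every proper list $R$ and every estimator $T$,*

$$\sup_{m\in\mathcal M(R),\ 1\le\sigma^2\le2}P\left\{|T/\sigma^2-1|\ge\rho(R)(\log p)^{-C}\right\}\ge\frac13. \tag{3.3}$$

For Tucker models with equal sizes and ranks, the logarithms can be removed on both sides.

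THEOREM 3.3. *Assume* (2.1) *with every $p_k=n$. Let $\mathcal M_r$ be the class of tables of multilinear rank at most $(r,\dots,r)$, and put*

$$\rho_{n,r}=n^{-d/2}+n^{-d}(nr^{d+1})^{1/2}.$$

a) *If $1\le r\le n/2$, then $\hat\sigma_r^2=\operatorname{dist}^2(y,\mathcal M_r)/(n^d-r^d)$ satisfies*

$$\sup_{m\in\mathcal M_r,\ \sigma>0}\mathrm E|\hat\sigma_r^2/\sigma^2-1|\le C\rho_{n,r}.$$

b) *For every $\gamma>0$ there exists $c_\gamma>0$, depending only on $\gamma$ and $d$, such that for $1\le r\le n^{1-\gamma}$ and every estimator $T$,*

$$\sup_{m\in\mathcal M_r,\ 1\le\sigma^2\le2}P\{|T/\sigma^2-1|\ge c_\gamma\rho_{n,r}\}\ge\frac13.$$

Because the classes $\mathcal M_r$ are nested, the parametric rate $p^{-1/2}$ is attainable over $\mathcal M_r$ if and only if $r=O(n^{(d-1)/(d+1)})$.

### 3.2 *Consequences for ASP fits*

Let $L$ be a set of cell indices that is closed under increasing any coordinate. The threshold sets recommended by Beran (2005) have this property. Let $\mathcal M_L$ consist of the tables whose coefficients vanish on $L$ in *some* orthonormal product basis. Form a list $R_L$ by taking each index $r\notin L$ whose coordinates are powers of two and making it feasible.

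COROLLARY 3.1. *If $R_L$ is proper, then $|\hat\sigma^2(R_L)/\sigma^2-1|\le\varepsilon(R_L)$ with probability at least $1-C/p$ for every $m\in\mathcal M_L$. Moreover,* (3.3) *holds for $R=R_L$ with the supremum restricted to $\mathcal M_L$.*

PROOF. Partition the indices into dyadic boxes $\prod_k[r_k,2r_k)$. A box whose corner $r$ lies in $L$ is contained in $L$. Each remaining box carries a table of multilinear rank at most $r$. Thus $\mathcal M_L\subset\mathcal M(R_L)$, and Theorem 3.1 applies.

Conversely, $\mathcal M_L$ contains every table of multilinear rank at most $r$ when $r\notin L$. The list has at most $(1+\log_2p)^d$ terms. Apply Theorem 3.2 to the term with largest $e(r)$, or to the empty list if there is none. ∎

When all $p_k$ are equal, (2.4) shows that $R_L$ is proper as soon as $L$ omits at most $p(\log p)^{-C}$ indices.

COROLLARY 3.2. *Let $\tilde\sigma^2=\min(\bar\sigma^2,|y|^2/p)$. If $|m|^2/p\le a\sigma^2$, then*

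$$\mathrm E|\tilde\sigma^2-\sigma^2|\le C(1+a)\min_{R\ \mathrm{proper}}\{\sigma^2\varepsilon(R)+\Delta(m,R)\}. \tag{3.4}$$

PROOF. The left side is at most $(2+a)\sigma^2$, so we may suppose that the minimizing list lies in $\mathcal R$. Note that $|y|^2/p$ is the candidate for the empty list. On the events in parts a and c of Theorem 3.1, the bound holds pointwise. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C(1+a)\sigma^2p^{-1/2}$. ∎

The variance estimator enters the risk analysis of ASP fits only through $\mathrm E|\tilde\sigma^2-\sigma^2|$; see inequality (3.24) of Beran (2005). Suppose that the number of annihilator strings is bounded. The conclusions of his Theorem 3.1 then hold without replication, uniformly over any sets of means with $|m|^2/p\le a\sigma^2$ on which the right side of (3.4) tends to zero. The structure that makes (3.4) small need not be related to the penalty bases used in the fit.

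### 3.3 *Proofs of the upper bounds*

We use two published results. First, $s$ real polynomials of degree at most $D\ge1$ in $H$ variables realize at most $(CsD)^H$ sign patterns in $\{-,0,+\}^s$ (Warren (1968), Pollack and Roy (1993)). Second, each of the events

$$\chi_q^2>q+2\sqrt{qx}+2x,\qquad \chi_q^2<q-2\sqrt{qx} \tag{3.5}$$

has probability at most $\exp(-x)$ (Laurent and Massart (2000)).

LEMMA 3.1. *Let $\Pi(\theta)$, $\theta\in\Omega\subset R^H$, be orthogonal projection matrices of order at most $p$. Suppose that their entries are ratios of polynomials of degree at most $4dp$, with a common denominator that is positive on $\Omega$. Then a subfamily of at most $p^{CH}$ members is $p^{-2}$-dense in operator norm.*

PROOF. Compare every entry with every multiple of $p^{-3}$ in $[-1,1]$. The outcomes are the signs of at most $3p^5$ polynomials. Two projections with the same sign pattern differ by at most $p^{-3}$ in each entry. Retain one projection for each pattern. ∎

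PROOF OF THEOREM 3.1. By scaling, take $\sigma=1$.

*Part a.* Consider any nonempty list $R'$ and a shorter initial part $R''$ of it. Let $\Pi(\theta)$ project onto the orthogonal complement of $\operatorname{span}(m)+V_{R''}(\theta)$ in $\operatorname{span}(m)+V_{R'}(\theta)$. Off the zero set of a nonzero polynomial, each of these two spaces has a basis formed by a fixed subset of its spanning vectors. There $\Pi(\theta)$ has constant rank $q'$ and, by Cramer's rule, satisfies Lemma 3.1 with $H\le d\,b(R')$.

By (3.5), except with probability $p^{-4b(R')}$,

$$|\Pi(\theta)z|^2\le q'+C\sqrt{q'b(R')\log p}+Cb(R')\log p+p^{-2}|z|^2 \tag{3.6}$$

for all such $\theta$. There are at most $Jp^J$ pairs $(R',R'')$ in which $R'$ has length $J$, and each has $b(R')\ge J$. Hence (3.6) holds for all pairs with probability at least $1-1/p$. At a further cost of $C/p$, we may assume that $\big||z|^2-p\big|\le C\sqrt{p\log p}$ and that the projection of $z$ on $\operatorname{span}(m)$ has squared length at most $C\log p$.

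Now take a proper $R$. Group its terms according to $\lfloor\log_2(f(r)/b(r))\rfloor$. This gives $I\le C\log p$ groups. Let $F_i$, $B_i$ and $E_i$ be the totals of $f$, $b$ and $e$ in group $i$. By (2.4),

$$\sqrt{F_iB_i}\le\sqrt2E_i,\qquad B_i\le E_i.$$

Order the groups so that $B_i$ is nondecreasing. Apply (3.6) with $R'$ the first $i$ groups and $R''$ the first $i-1$, so that $b(R')\le IB_i$. The resulting projections $\Pi_i$ have ranks $q_i\le F_i$, and $\sum q_i\le q(R)$. For $\theta$ in a dense open set,

$$\begin{aligned}
\operatorname{dist}^2(y,V_R(\theta))&\ge\operatorname{dist}^2(z,\operatorname{span}(m)+V_R(\theta))\\
&\ge|z|^2-C\log p-\sum_i|\Pi_iz|^2\\
&\ge p-q(R)-C\sqrt{p\log p}-Ce(R)\log^2p.
\end{aligned}$$

The spanning vectors are continuous in $\theta$, so restriction to a dense set does not change the infimum in (2.6). Division by $p-q(R)\ge p/2$ proves part a.

*Parts b and c.* By the same continuity, there is a nonrandom $\theta$ with $\dim V_R(\theta)=q(R)$ and $\operatorname{dist}^2(m,V_R(\theta))\le p\Delta(m,R)+1$. Let $Q$ project onto the orthogonal complement of this space. Then

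$$|Qy|^2\le|Qz|^2+2|Qm|^2+\zeta^2$$

for a standard normal $\zeta$. Part b follows from (3.5). For part c, combine part a with part b at the nonrandom list that attains the minimum in (3.2). ∎

PROOF OF THEOREM 3.3a. Take $\sigma=1$. Let $P=\bigotimes P_k$ range over products of rank-$r$ orthogonal projections, and let $P^0$ be one with $P^0m=m$. Let $u_P$ be the unit vector along $(I-P)m$, or zero if that vector vanishes. Then

$$|(I-P)y|^2\ge|z|^2-|Pz|^2-\langle u_P,z\rangle^2,$$

with equality at $P^0$. Consequently,

$$(p-r^d)|\hat\sigma_r^2-1|\le\big||z|^2-p\big|+\sup_P\big||Pz|^2-r^d\big|+\sup_P\langle u_P,z\rangle^2. \tag{3.7}$$

The first term has expectation at most $\sqrt{2p}$.

For the second term, consider the multilinear form $\langle z,(\bigotimes B_k)z\rangle-\operatorname{tr}\bigotimes B_k$ over symmetric matrices $B_k$ of rank at most $r$ and operator norm at most one. These matrices have a $1/(4d)$-net of size $\exp(Cnr)$. The difference between such a matrix and its net point splits into two symmetric matrices of rank at most $r$ and norm at most $1/(4d)$. Thus the supremum of the absolute value of the form is at most twice its maximum over the nets. Each $\bigotimes B_k$ has operator norm at most one and squared Frobenius norm at most $r^d$. Bernstein's inequality bounds the expected maximum by $C(\sqrt{nr^{d+1}}+nr)$.

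For the third term, choose an $n\times2r$ matrix $Q_k$ with orthonormal columns whose range contains that of $P_k$ and whose first $r$ columns are a fixed basis for the range of $P_k^0$. Then $m=(\bigotimes Q_k)m_0$ for a fixed $m_0$. When $u_P\ne0$, we have $u_P=(\bigotimes Q_k)w$, where $w$ is the unit vector along $(I-\bigotimes Q_k'P_kQ_k)m_0$.

The projection $ww'$ is rational in the $4dr^2$ entries of the matrices $Q_k'P_kQ_k$. By Lemma 3.1, the possible $w$ lie, up to sign, within $2p^{-2}$ of a set of $p^{Cr^2}$ unit vectors. For each of these, multilinearity bounds the supremum of $|\langle(\bigotimes Q_k)w,z\rangle|$ over all contractions $Q_k$ by twice its maximum over $1/(2d)$-nets of size $\exp(Cnr)$. The third term in (3.7) therefore has expectation at most $C(nr+r^2\log p)$.

Finally, $d\ge3$ implies $r^2\log p\le C\sqrt{nr^{d+1}}$. It also implies $nr\le\sqrt p$ when $r\le\sqrt n$, and $nr\le\sqrt{nr^{d+1}}$ otherwise. ∎

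## 4. Means that imitate noise

Suppose that $S$ and $S'$ are random members of a model, independent of $z$, and that for some $0<\delta\le1$,

$$\operatorname{TV}\left(S+z,\ S'+\sqrt{1+\delta}\,z\right)\le1/3. \tag{4.1}$$

Here TV denotes total variation distance between laws. Le Cam's two-point argument shows that every estimator then has relative error at least $\delta/4$, with probability at least $1/3$, at some parameter in the model. By Pinsker's inequality, (4.1) holds with $S=S'=0$ and $\delta=p^{-1/2}/2$. This accounts for the parametric term in both lower bounds. We now construct pairs with larger $\delta$.

### 4.1 *An expansion in diagrams*

Fix a numbering of the factors and a rank vector $r$, not necessarily feasible. Let $X$ be the table (2.2), divided by $\sqrt{pg_1}$, in which all entries of $G,U_1,\dots,U_d$ are independent $N(0,1)$. Then $X$ has mean zero and covariance $I/p$.

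A *diagram* $D$ has vertices $1,\dots,v$. Each vertex carries one *leg* of each color $0,\dots,d$. Color $0$ stands for $G$, and color $k\ge1$ for $U_k$. Some disjoint pairs of legs of equal color are joined into edges. The other legs are *free*.

Define a random tensor $\Gamma_D\in(R^p)^{\otimes v}$ as follows. Write out $X^{\otimes v}$ by (2.2), so that each leg corresponds to one Gaussian factor in each product. Then replace every joined pair of factors by its covariance.

Let $S=\sqrt xX+S_0$, with $S_0$ independent of $G,U_1,\dots,U_d$. For a function $\varphi$ with bounded derivatives of all orders, put

$$\Phi(D)=x^{v/2}\,\mathrm E\langle\Gamma_D,\nabla^v\varphi(S)\rangle.$$

Gaussian integration by parts on one free leg gives

$$\Phi(D)=\sum_{D'}\Phi(D'). \tag{4.2}$$

The diagrams $D'$ arise by joining that leg either to another free leg of its color, or to the leg of that color at a new vertex $v+1$. The last possibility comes from differentiating $\nabla^v\varphi(S)$.

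Fix a priority order of the colors and an even integer $v_0\ge4$. Start with one vertex and apply (4.2) repeatedly. Always select a free leg of the earliest available color, at the lowest-numbered vertex that has one. Stop when no free leg remains, and call the diagram *closed*; or stop when vertex $v_0$ is created, and call it *open*. This yields

$$\mathrm E\langle\sqrt xX,\nabla\varphi(S)\rangle=\sum_{D\ \mathrm{terminal}}\Phi(D). \tag{4.3}$$

Every terminal diagram is connected and has an even number of vertices. There are at most $v_0^{(d+1)v_0/2}$ of them, because each step adds one edge in at most $v_0$ ways.

The priority rule ensures the following property at every stage.

**(P)** *Retain only the colors in an initial segment of the priority order. Then at most one connected component has free legs of those colors.*

Indeed, a new component can be started only through an edge of a later color. At that moment, no free legs of the retained colors remain.

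For $\tau>0$, define

$$W(D)=\tau^v\sum_\omega\mathrm E\langle\Gamma_D,\omega\Gamma_D\rangle, \tag{4.4}$$

where $\omega$ ranges over the permutations of the $v$ tensor positions.

LEMMA 4.1. *Let $K\ge1$ be an integer, and let $\mathcal D$ consist of the terminal diagrams that are open or have more than $2K$ vertices. There exist random tables $S$ and $S'$, each a sum of $K$ tables of multilinear rank at most $r$, such that*

$$\operatorname{TV}\left(S+z,\ S'+\sqrt{1+\delta}\,z\right)\le\sum_{D\in\mathcal D}W(D)^{1/2},\qquad \delta=\frac{c_0\tau}{K^2p},$$

*where $0<c_0<1$ is an absolute constant.*

PROOF. We first move $K$ positive numbers so that their sum changes while their power sums of orders $2,\dots,K$ do not. Let

$$\lambda_l(\xi)=\prod_{j\ne l}\frac{\xi_j}{\xi_j-\xi_l},\qquad 1\le l\le K.$$

By Lagrange interpolation at zero, $\sum_l\lambda_l=1$ and $\sum_l\lambda_l\xi_l^{j-1}=0$ for $2\le j\le K$. At $\xi_j=j^2$,

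$$|\lambda_l|=\frac{2(K!)^2}{(K-l)!(K+l)!}\le2.$$

The sums $\sum_jj^{-2}$ and $\sum_{j\ne l}|j^2-l^2|^{-1}$ are bounded by absolute constants. Hence $|\lambda_l|\le C_1$, for an absolute constant $C_1\ge1$, on the box where every $|\xi_j-j^2|\le1/4$.

The solution of $\dot\xi_l=\lambda_l(\xi)$ with $\xi_l(0)=l^2$ therefore stays in this box for $0\le s\le s_1=1/(4C_1)$. Put $x_l=\tau\xi_l/(2K^2)$. Then

$$0<x_l\le\tau,\qquad \sum_l\int_0^{s_1}\frac{|\dot x_l|}{2x_l}\,ds\le1,\qquad \sum_l\dot x_lx_l^{j-1}=0\quad(2\le j\le K). \tag{4.5}$$

Let $X_1,\dots,X_K$ be independent copies of $X$. Set

$$S(s)=\sum_l\sqrt{x_l(s)}\,X_l,\qquad t(s)=1+\frac{\tau(s_1-s)}{2K^2p},$$

so that $\dot t=-\sum_l\dot x_l/p$. For a measurable $\psi$ with values in $[0,1]$, let $\varphi_t(u)=\mathrm E\psi(u+\sqrt t\,z)$. The heat equation gives

$$\frac{d}{ds}\mathrm E\varphi_t(S)=\sum_l\frac{\dot x_l}{2x_l}\mathrm E\langle\sqrt{x_l}X_l,\nabla\varphi_t(S)\rangle+\frac{\dot t}{2}\mathrm E\operatorname{tr}\nabla^2\varphi_t(S). \tag{4.6}$$

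Expand each summand by (4.3). For a closed diagram, $\Gamma_D$ is nonrandom, so $\langle\Gamma_D,\mathrm E\nabla^v\varphi_t(S)\rangle$ is the same for every $l$. The unique closed diagram with two vertices has $\Gamma_D=I/p$ and cancels the last term of (4.6). Closed diagrams with $4\le v\le2K$ contribute zero by (4.5).

For the remaining diagrams, use the identity

$$\nabla^v\varphi_t(u)=t^{-v/2}\mathrm E[\psi(u+\sqrt t\,z)H_v(z)],$$

where $H_v$ is the Hermite tensor of order $v$. Every fixed tensor $\Gamma$ satisfies $\mathrm E\langle\Gamma,H_v(z)\rangle^2=\sum_\omega\langle\Gamma,\omega\Gamma\rangle$. Since $t\ge1$, the Cauchy–Schwarz inequality gives

$$\langle\Gamma,\nabla^v\varphi_t(u)\rangle^2\le\sum_\omega\langle\Gamma,\omega\Gamma\rangle\qquad\text{for all }u\text{ and }\Gamma.$$

Thus $|\Phi(D)|\le W(D)^{1/2}$ for every $l$, despite the dependence between $\Gamma_D$ and $S$. Integrate (4.6), use (4.5), and take $S=S(s_1)$ and $S'=S(0)$. ∎

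### 4.2 *The size of a diagram*

Wick's formula evaluates (4.4). Take two copies of $D$, and regard $\omega$ as a matching between their vertices. Pair the remaining free legs of each color in all possible ways. Such a *completion* gives perfect matchings $\pi_0,\dots,\pi_d$ of the $2v$ vertices.

Write $\#(\cdots)$ for the number of connected components in a union of matchings. Put

$$\alpha_k=v-\#(\pi_k,\omega),\qquad \beta_k=v-\#(\pi_0,\pi_k).$$

The core index of factor $k$ must be constant on each cycle of $\pi_0\cup\pi_k$. Its level index must be constant on each cycle of $\pi_k\cup\omega$. Allowing for the normalization of $X$, we obtain

$$W(D)=\tau^v\sum_\omega\ \sum_{\text{completions}}\Xi^{-1},\qquad \Xi=\prod_{k=1}^dr_k^{\beta_k}p_k^{\alpha_k}. \tag{4.7}$$

Let $a_k$ be the number of edges of color $k$ in $D$. Let $N_k=\#(\omega,\pi_0,\dots,\pi_k)$ and $w_k=N_{k-1}-N_k$. Then $N_0=v-\alpha_0$ and $N_d=1$.

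LEMMA 4.2. *For every terminal diagram, every $\omega$ and every completion,*

$$\alpha_k\ge a_k\quad(0\le k\le d), \tag{4.8}$$

$$\alpha_k+\beta_k\ge\alpha_0+2w_k\quad(1\le k\le d), \tag{4.9}$$

$$\beta_1+\beta_2\ge v-\#(\pi_0,\pi_1,\pi_2),\qquad \beta_k+\alpha_0\ge\alpha_k\quad(1\le k\le d). \tag{4.10}$$

PROOF. At most $v-2a_k$ edges of $\pi_k$ run between the two copies. Hence at most $v-2a_k$ cycles of $\pi_k\cup\omega$ contain only one edge of $\omega$. The others contain at least two, so $\#(\pi_k,\omega)\le v-a_k$. This is (4.8).

Adding given edges to a graph removes at least as many components as adding them to a larger graph on the same vertices. For any three perfect matchings, this gives

$$\#(\pi,\pi')+\#(\pi,\pi'')\le v+\#(\pi,\pi',\pi'')\le v+\#(\pi',\pi''),$$

from which (4.10) follows. The same principle gives $N_0-\#(\omega,\pi_0,\pi_k)\ge w_k$.

Attach a disk to each two-colored cycle of $\omega\cup\pi_0\cup\pi_k$. The result is a closed surface with $2v$ vertices and $3v$ edges. Each component has Euler characteristic at most two, so

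$$\#(\pi_k,\omega)+\#(\pi_0,\pi_k)+N_0\le v+2\,\#(\omega,\pi_0,\pi_k)\le v+2(N_0-w_k).$$

This is (4.9). ∎

With the present numbering of the factors, put $r_*=r_3\cdots r_d$ and

$$\Lambda_1=\min_{1\le k\le d}h_kg_k,\qquad \Lambda_2=\min\{h_1h_2,\ p_1p_2r_1^2r_*,\ h_2g_2,\dots,h_dg_d\}.$$

Define $e_*(r)=\max(\Lambda_1,\Lambda_2)^{1/2}$. If $r$ is feasible, the second entry in $\Lambda_2$ is redundant. Thus $e_*(r)=e(r)$ for feasible $r$ under the numbering of Subsection 2.2.

Every entry above is a monomial in $r$ of degree at most $d+1$. Inspection of these entries gives

$$e_*(r)\le\sqrt p\,\min_kr_k\le p,\qquad e_*(r')\ge s^{-(d+1)/2}e_*(r)\quad\text{if }r'\ge r/s,\ s\ge1. \tag{4.11}$$

LEMMA 4.3. *The priority order can be chosen so that $\Xi\ge e_*(r)^{v_0-2}$ for every open diagram and every completion, when $\omega$ is the identity.*

PROOF. Write $v=v_0=2u+2$. If $\{0,\dots,k\}$ is an initial segment of the priority order, property (P) shows that $N_k$ equals the number of components of $D$ in those colors.

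Suppose that $\{0,\dots,k-1\}$ is also an initial segment. A component in colors $0,\dots,k$ that consists of $j$ components in colors $0,\dots,k-1$ has at least $j-1$ edges of color $k$. If it has no free legs of colors $0,\dots,k$, it has at least $2j$ vertices and hence at least $j$ such edges. By (P) and (4.8),

$$\alpha_k\ge N_{k-1}-1=w_k+\cdots+w_d. \tag{4.12}$$

*The order $0,1,\dots,d$.* By (P) and parity, no leg of color $0$ is free. Thus $\alpha_0=N_0=u+1$ and $\sum_kw_k=u$. From (4.9) and (4.12),

$$\Xi=\prod_kr_k^{\alpha_k+\beta_k}\left(\frac{p_k}{r_k}\right)^{\alpha_k}\ge\prod_kr_k^{u+2w_k}\left(\frac{p_k}{r_k}\right)^{w_k+\cdots+w_d}=\prod_j(h_jg_j)^{w_j}\ge\Lambda_1^u.$$

*The order $1,2,0,3,\dots,d$.* Now no leg of color $1$ is free. Components in colors $1,2$ are paths or cycles, so (P) leaves at most two free legs of color $2$. Hence $\alpha_1,\alpha_2\ge u$.

Put $s=N_2-1=w_3+\cdots+w_d$ and $w=u-s$. Every vertex lies on an edge of color $1$, so $w\ge0$. At least $s$ components in colors $0,1,2$ have no free legs of those colors, so $\alpha_0\ge a_0\ge s$. Using (4.9) and (4.12) for $k\ge3$, we get

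$$\Xi\ge(p_1p_2)^w\,r_1^{\beta_1}r_2^{\beta_2}r_*^{\alpha_0-s}\prod_{j\ge3}(h_jg_j)^{w_j}. \tag{4.13}$$

Because $\#(\pi_0,\pi_1,\pi_2)\le2N_2$, (4.10) yields

$$\beta_1+\beta_2\ge2w,\qquad \beta_i+(\alpha_0-s)\ge w\quad(i=1,2).$$

If both $\beta_i\ge w$, then $r_1^{\beta_1}r_2^{\beta_2}r_*^{\alpha_0-s}\ge(r_1r_2)^w$. If $\beta_1=w-j$ with $0<j\le w$, this product is at least $(r_1r_2)^{w-j}(r_2^2r_*)^j$. The case $\beta_2<w$ is symmetric. Since $p_1p_2r_2^2r_*=h_2g_2$, (4.13) gives $\Xi\ge\Lambda_2^u$ in every case.

Choose the order with the larger $\Lambda_i$. ∎

### 4.3 *The general lower bound*

PROOF OF THEOREM 3.2. Take $K=\lceil3\log p\rceil$ and $v_0=2K$, so that $\mathcal D$ contains only open diagrams. For any rank vector $r$, take

$$0<\tau\le e_*(r)\,v_0^{-2d-4}. \tag{4.14}$$

By the Cauchy–Schwarz inequality, each summand in (4.4) is at most the summand for the identity. There are at most $v_0^{v_0}$ permutations and at most $v_0^{(d+1)v_0}$ completions. Lemma 4.3 and (4.11) give

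$$W(D)\le v_0^{(d+2)v_0}\,p^2\,\{\tau/e_*(r)\}^{v_0}.$$

Summing over diagrams, we obtain

$$\sum_{D\in\mathcal D}W(D)^{1/2}\le p\,v_0^{-v_0/2}\le p^{-5}. \tag{4.15}$$

By Lemma 4.1, $K$ terms of rank $r$ can therefore conceal a variance difference of $e_*(r)/\{p(\log p)^C\}$, or any smaller difference, with total variation at most $p^{-5}$.

Let $R$ be nonempty and proper. It has at most $p$ terms. Classify them by the vector $(\lfloor\log_2r_k\rfloor)_{k\le d}$. Some class, with $J'$ members, contains a vector $r$ such that

$$J'e(r)\ge e(R)(1+\log_2p)^{-d}.$$

Number the factors as in Subsection 2.2 for this $r$. There are three cases.

*Case 1: $J'\ge K$.* The coordinatewise minimum $r'$ of the class satisfies $r'\ge r/2$. Add $\lfloor J'/K\rfloor$ independent copies of the pair constructed for $r'$. Both sums lie in $\mathcal M(R)$. Adding an independent variable cannot increase total variation. Exchanging the copies one at a time therefore shows that the variance differences add and that the total variation is at most $p^{-4}$.

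*Case 2: $J'<K$ and $\min_kr_k\ge K$.* Use the pair constructed for $r'=\lfloor r/K\rfloor\ge r/(2K)$. A sum of $K$ tables of multilinear rank at most $r'$ has multilinear rank at most $r$, and so lies in $\mathcal M(R)$.

In both cases, (4.11) shows that (4.1) holds with $\delta=e(R)/\{p(\log p)^C\}$.

*Case 3: $J'<K$ and $\min_kr_k<K$.* Now (4.11) gives $J'e(r)\le K^2\sqrt p$. Thus $\rho(R)\le p^{-1/2}(\log p)^C$, and the parametric bound suffices.

Combining each case with the parametric bound proves (3.3). That bound also covers the empty list. ∎

### 4.4 *Removing the logarithms*

The preceding proof loses logarithms by matching many power sums and by counting diagrams crudely. For the equal-rank model, a bounded number of power sums suffices, and the diagrams can be counted in proportion to their weights.

PROOF OF THEOREM 3.3b. We may assume that $\gamma\le1/2$. By the parametric bound, we may also assume that $n$ exceeds a constant depending on $\gamma$ and $d$, and that $nr^{d+1}\ge n^d$. Then $r\ge n^{1/2}$, so $\kappa=n^\gamma$ is at most both $r$ and $n/r$. Use the priority order $0,1,\dots,d$ and set

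$$\tau=\tfrac1{16}\sqrt{nr^{d+1}},\qquad K=\lceil12/\gamma\rceil,\qquad v_0=2\lceil3\log n\rceil.$$

*Size of one term.* Let $D$ be a terminal diagram with $v$ vertices, and put $a=a_2+\cdots+a_d$. By (P), $a_0=v/2$ and $a_1\ge v/2-1$. For any $\omega$ and any completion, define

$$s=(\alpha_0-v/2)+(\alpha_1-v/2+1)+\alpha_2+\cdots+\alpha_d.$$

By (4.8), every summand is nonnegative and $s\ge a$. Summing (4.9) over $k$ gives

$$\sum_{k=1}^d(\alpha_k+\beta_k)\ge d\alpha_0+2(N_0-1)=(d-2)\alpha_0+2v-2.$$

Since $d-2\ge1$, it follows that

$$\tau^v\,\Xi^{-1}\le\tau^v\,r^{-(d-2)\alpha_0-2v+2}(r/n)^{\alpha_1+\cdots+\alpha_d}\le nr\,16^{-v}\kappa^{-s}. \tag{4.16}$$

*Number of terms.* We claim that, for given $D$ and $s$, the sum (4.7) has at most $v^{C(s+1)}$ terms. The matching $\pi_0$ is fixed, and $\pi_1$ has at most three possibilities.

For $k=0,1$, call an edge of color $k$ in the first copy of $D$ *preserved* if $\omega$ carries it to an edge of $\pi_k$. Let $\ell_k$ be the number of preserved edges. At most two cycles of $\pi_k\cup\omega$ contain an edge added in the completion. Every other cycle either comes from a preserved edge or contains at least four edges of $\omega$. Hence

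$$v-\alpha_k\le\ell_k+2+(v-2\ell_k)/4.$$

It follows that at most $2s+6$ edges of colors $0,1$ are not preserved.

Since $D$ is connected, it has at most $a+1$ components in colors $0,1$. Deleting the unpreserved edges leaves at most $3s+7$ components. On each of these, $\omega$ is determined by the image of one vertex. Choosing the deleted edges and these images gives at most $v^{C(s+1)}$ possibilities for $\omega$.

For $k\ge2$, the matching $\pi_k$ is obtained from $\omega$ by $\alpha_k$ switches, each of which re-pairs the ends of two edges. There are at most $v^{2\alpha_k}$ such matchings. As $\alpha_2+\cdots+\alpha_d\le s$, the claim follows.

For large $n$ we have $v_0^C\le\kappa^{1/2}$. Summing (4.16) over $s\ge a$ then yields

$$W(D)\le n^3\,16^{-v}\kappa^{-a/2}. \tag{4.17}$$

*Number of diagrams.* By (P), a step of color $0$ or $1$ in the construction has at most two possible outcomes, and there are at most $v$ such steps. Each of the other $a$ steps has at most $v$ outcomes. Thus at most $2^vv^a$ terminal diagrams have given $v$ and $a$. For large $n$, their total contribution to $\sum W(D)^{1/2}$ is at most

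$$n^{3/2}\,2^{-v}\kappa^{-a/8}.$$

Open diagrams have $2^{-v}\le n^{-4}$. Closed diagrams in $\mathcal D$ have $a=(d-1)v/2>2K$, so that $\kappa^{-a/8}\le n^{-3}$. Summing the geometric series gives

$$\sum_{D\in\mathcal D}W(D)^{1/2}\le Cn^{-3/2}. \tag{4.18}$$

*Conclusion.* Lemma 4.1 produces tables of multilinear rank at most $(Kr,\dots,Kr)$. To remain in $\mathcal M_r$, apply the construction with $r'=\lfloor r/K\rfloor$ in place of $r$. For large $n$, $r'\ge r/(2K)$.

If $n(r')^{d+1}<n^d$, then $\rho_{n,r}$ is at most a constant multiple of $p^{-1/2}$, with the constant depending on $\gamma$ and $d$, and the parametric bound applies. Otherwise (4.18) holds for $r'$. Then (4.1) holds in $\mathcal M_r$ with

$$\delta=\frac{c_0\sqrt{n(r')^{d+1}}}{16K^2p}\ge\frac{c_0}{16K^2(2K)^{(d+1)/2}}\cdot\frac{\sqrt{nr^{d+1}}}{n^d}.$$

Since $K$ depends only on $\gamma$, this and the parametric bound complete the proof. ∎
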